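# Convergence Rates and Rényi Entropies of Line-search Cycles without Symmetry or Finite Markov Partitions

Claude

*Autonomous unpublished manuscript*

Pronzato, Wynn and Zhigljavsky expressed the decay rate of the expected interval length of a finite-state line search through a Perron eigenvalue. They assumed a symmetric objective, a finite Markov partition and a start in a unique, mixing absorbing class. Here the objective is a random translate of a uniextremal function whose left–right balance has a limit at the minimum, and the other assumptions are dropped. The rates of the moments and of the Rényi sums are shown to lie between a Perron value and the larger of that value and a power of the worst-case rate. The eigenvalue formula therefore holds under a single inequality. This inequality is automatic in the original setting and, for the expected length, whenever the worst-case rate is at most $1/\sqrt2$. Both bounds are attained in one example, and the rate can fail to exist even for a locally symmetric function. For a symmetric function and a start in an absorbing class, finite or infinite, the formula for the Rényi entropies needs no further condition.

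## 1. Introduction

A line-search algorithm encloses the minimiser $x^*$ of a function $f$ in a shrinking interval. If the interval is rescaled to $[0,1]$ after each comparison, the position of $x^*$ follows an expanding map, and questions of speed become questions of ergodic theory. This viewpoint was developed by Pronzato, Wynn and Zhigljavsky [8, 9].

Let $L_n$ be the length of the interval after $n$ iterations, with $x^*$ uniformly distributed. For the finite-state algorithms called cycles, Theorem 2 of [8] states that

$$E_\rho:=-\lim_{n\to\infty}\frac1n\log EL_n=-\log\lambda_{\max}(P_2'), \tag{1}$$

where $P_2'$ contains the squared transition probabilities of the absorbing class of a Markov chain. The same number is the second-order Rényi entropy; other orders are treated in [9]. The theorem assumes that $f$ is symmetric about $x^*$, that the Markov partition is finite, that the absorbing class is unique and mixing, and that the process starts in it.

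These assumptions are restrictive. A smooth function is usually only locally symmetric, and [8] itself contains a four-state family whose partition is infinite for every transcendental parameter. For locally symmetric functions, the approach of [7] and [8, Section 7] relies on a self-correcting property of the particular algorithm.

We take $f(x)=g(x-x^*)$, where $g$ is continuous, strictly uniextremal and *balanced* (Definition 2). This covers local symmetry, with no condition on the error term, and also kinks with unequal slopes. For every finite-state algorithm and every initial interval, Theorem 1 gives

$$\lambda(q)\le\liminf_{n\to\infty}(EL_n^{q-1})^{1/n}\le\limsup_{n\to\infty}(EL_n^{q-1})^{1/n}\le\max\{\lambda(q),r^q\},\qquad q>0,$$

with the same bounds for the Rényi sums. Here $\lambda(q)$ is a Perron value of a limiting Markov chain and $r$ is the worst-case rate. Thus (1) extends whenever $r^2\le\lambda(2)$. This inequality holds under the hypotheses of [8], and it cannot simply be omitted. Theorem 2 shows that, for symmetric $f$ and a start in an absorbing class, the Rényi entropies need no such inequality. Theorem 3 extends the equality of the ergodic rate and the entropy [8, Theorem 1] to balanced functions when there is one absorbing class.

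Several of the tools are known. The limiting chain is Hofbauer's Markov diagram, and the counting in Section 3.2 follows his method [5]. For symmetric $f$ there is a single piecewise linear map, and $r^q<\lambda(q)$ is the familiar gap condition for its transfer operator; see Baladi and Keller [1]. Our lower bound uses the stability of horseshoes, as do Misiurewicz and Szlenk [6] and Urbański [11].

The difficulty for non-symmetric $f$ is that the discontinuities move, by amounts that depend on the past decisions. Arbitrarily small perturbations of a piecewise monotonic map can make its pressure jump upwards; see Raith [10]. Lemma 4 shows that the perturbations arising in line search create no extra entropy. Related time-dependent results concern finite Markov chains [2] or prescribed sequences of maps [3], while the existence theorem for Rényi entropies in [4] assumes weak $\psi$-mixing.

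Section 2 describes the renormalised search, Section 3 the limiting chain, and Section 4 the relation between them. The theorems are proved in Section 5. Section 6 applies them to two examples from [8], including the whole four-state family. Section 7 shows that the bounds are sharp, and Section 8 concludes.

## 2. Renormalisation

**Definition 1** (see [8]). A *section-invariant process* has states $i=1,\dots,N$. In state $i$ the current interval is identified with $[0,1]$, and a carried point $e_i$ is compared with a new point $e_i'$. Write $0<a_i<b_i<1$ for these points in increasing order.

- (L) If $f(a_i)\ge f(b_i)$, keep $[a_i,1]$ and move to a prescribed state whose carried point is $(b_i-a_i)/(1-a_i)$.
- (R) Otherwise keep $[0,b_i]$ and move to a prescribed state whose carried point is $a_i/b_i$.

The process is a *cycle* if its state graph is strongly connected.

**Example 1** ([8, Example 2]). The last two columns give the next state.

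| state | $e$ | $e'$ | L | R |
|---|---|---|---|---|
| 1 | $1/2$ | $3/4$ | 1 | 2 |
| 2 | $2/3$ | $1/3$ | 1 | 1 |

The inverse renormalisations are $\phi_{iL}(y)=a_i+(1-a_i)y$ and $\phi_{iR}(y)=b_iy$. Let $r_-$ and $r_+$ be the least and greatest of their slopes, so that $0<r_-\le r_+<1$. A *word* $w$ is a path in the state graph, with length $|w|$ and final state $s(w)$. Let $\phi_w$ be the corresponding composition, with $\phi_{uv}=\phi_u\circ\phi_v$, and let $\ell_w$ be its slope.

Throughout, $f(x)=g(x-x^*)$, where $g$ is continuous, strictly decreasing on $[-1,0]$ and strictly increasing on $[0,1]$. For $0<d\le1$ there is a unique $\theta(d)\in(0,1)$ with $g(-\theta(d)d)=g((1-\theta(d))d)$. For $A<B$,

$$f(A)\ge f(B)\iff x^*\ge A+\theta(B-A)\,(B-A). \tag{2}$$

**Definition 2.** The function $g$ is *balanced* if $\theta(d)$ has a limit $\theta_0$ as $d\to0$.

We always assume this. For symmetric functions $\theta\equiv\frac12$. If $g(x)-g(0)\sim C_\pm|x|^\gamma$ as $x\to0^\pm$, with $C_\pm,\gamma>0$, then $g$ is balanced and $C_-\theta_0^\gamma=C_+(1-\theta_0)^\gamma$. In particular, local symmetry in the sense of [8, (15)] gives $\theta_0=\frac12$.

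The search starts in a state $i_0$, with $x^*$ uniform on an interval $J_0\subset(0,1)$. We ignore finite sets of points and take intervals to be open unless stated otherwise. The values of $x^*$ that produce a word $u$ form an interval $C_u$, its *cell*. Call $u$ *live* if $C_u\ne\emptyset$, and put $J_u=\phi_u^{-1}(C_u)$. With $i=s(u)$, (2) gives

$$J_{uL}=\phi_{iL}^{-1}\big(J_u\cap(c_u,1)\big),\qquad J_{uR}=\phi_{iR}^{-1}\big(J_u\cap(0,c_u)\big), \tag{3}$$

where

$$c_u=a_i+\theta\big(\ell_u(b_i-a_i)\big)\,(b_i-a_i). \tag{4}$$

Put $c_i=a_i+\theta_0(b_i-a_i)$. Then $c_u-c_{s(u)}\to0$ uniformly as $|u|\to\infty$.

The probability of $u$ is $p_u=\ell_u|J_u|/|J_0|$. For $q>0$ we study three sums over the live words of length $n$:

$$E_n(q)=\sum p_u\ell_u^{q-1}=EL_n^{q-1},\qquad S_n(q)=\sum p_u^q,\qquad Z_n(q)=\sum\ell_u^q .$$

The first two are at most a constant times the third. We call $\ell_u^q$ the *weight* of $u$. The Rényi entropy of order $q\ne1$ is $h_q=\lim_n \log S_n(q)/(n(1-q))$, when this limit exists.

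## 3. The limiting Markov chain

### 3.1. Classes and Perron values

A *vertex* is a pair $V=(i,J)$, where $i$ is a state and $J\subset(0,1)$ is a non-empty interval. Apply (3) to $J$ with $c_i$ in place of $c_u$. Each non-empty result $J'$, paired with the next state, defines an edge out of $V$. Its transition probability is $\ell|J'|/|J|$, where $\ell$ is the slope of the step.

Each vertex has at most two outgoing edges, and hence countably many descendants. A path $w$ from $(i,J)$ to $(i',J')$ has the cell $\phi_w(J')$. The cells of the paths of a given length partition $J$.

**Definition 3.** A *class* is a maximal set of mutually accessible vertices that contains a closed path. It is *absorbing* if no edge leaves it. It is *branching* if two different closed paths of equal length start at one of its vertices.

For $V$ in a class $\mathcal K$, let $\Lambda_n(V,q)$ be the total weight of the closed paths of length $n$ at $V$. Along a closed path $w$ the transition probabilities multiply to $\ell_w$. Hence $\Lambda_n(V,q)=(P_q^n)_{VV}$, where $P_q$ is formed from the $q$th powers of the edge probabilities. The *Perron value* of the class (cf. [12]) is

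$$\lambda_{\mathcal K}(q)=\sup_{n\ge1}\Lambda_n(V,q)^{1/n}.$$

Since $\Lambda_{n+k}\ge\Lambda_n\Lambda_k$, this is also the upper limit along the multiples of any fixed integer, and it does not depend on $V$. It is the supremum of the spectral radii of the finite principal submatrices of $P_q$ on $\mathcal K$. We have

$$\lambda_{\mathcal K}(1)\le1,\qquad r_-^t\lambda_{\mathcal K}(q)\le\lambda_{\mathcal K}(q+t)\le r_+^t\lambda_{\mathcal K}(q)\quad(t\ge0). \tag{5}$$

There are at most $2^n$ paths of length $n$ from $V$, so Hölder's inequality gives

$$\lambda_{\mathcal K}(q)\ge2^{1-q}\lambda_{\mathcal K}(1)^q\qquad(q\ge1). \tag{6}$$

We say that $\mathcal K$ *covers* $(i,J)$ if, up to finitely many points, $J$ lies in a finite union of intervals $J'$ with $(i,J')\in\mathcal K$.

**Example 1** (continued). For $\theta_0=\frac12$, the vertices

$$\big(1,(\tfrac14,\tfrac12)\big),\quad\big(1,(\tfrac12,\tfrac34)\big),\quad\big(2,(\tfrac13,\tfrac23)\big),\quad\big(2,(\tfrac23,\tfrac56)\big)$$

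form an absorbing class. Its Perron value at $q=2$ is the largest root of $16t^4-8t^2-t+1$, as in [8].

### 3.2. Counting paths

**Lemma 1.**

(i) *For each $m$ there is a finite set $F_m$ of vertices such that, from any vertex, all but at most two paths of length $m$ end in $F_m$.*

(ii) *If $J\cap J'\ne\emptyset$, then $(i,J)$ and $(i,J')$ have a common descendant.*

**Proof.** Let $F_m$ consist of the ends of the paths of length $m$ from the vertices $(i,(0,1))$. The cells of $(i,J)$ are the intersections of $J$ with the cells of $(i,(0,1))$. All but at most two of these intersections are whole cells, which proves (i). For large $m$ some whole cell lies in $J\cap J'$, which proves (ii). □

**Lemma 2.** *Let $\mathcal W$ be a set of vertices that no edge leaves. Let $0<\tilde r<1$, and suppose that for every $\varepsilon>0$ the paths in $\mathcal W$ satisfy $\ell_w\le K_\varepsilon(\tilde r+\varepsilon)^{|w|}$. Fix $q>0$ and $\mu>\tilde r^{\,q}$.*

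(i) *If every branching class in $\mathcal W$ has $\lambda_{\mathcal K}(q)<\mu$, there is $K$ such that, for every $V\in\mathcal W$ and every $n$, the paths of length $n$ from $V$ have total weight at most $K\mu^n$.*

(ii) *Only finitely many classes in $\mathcal W$ have $\lambda_{\mathcal K}(q)\ge\mu$. For each of them $\lambda_{\mathcal K}$ is analytic near $q$. If also $q=1$ and $\lambda_{\mathcal K}(1)=1$, the class is absorbing.*

**Proof.** Choose $m$ so that $\eta:=2\max\ell_w^q<\mu^m$, the maximum being over paths of length $m$ in $\mathcal W$. Put $F=F_m\cap\mathcal W$. Split the matrix of $m$-step weights as $W=W_1+W_2$, where $W_1$ accounts for the paths ending in $F$. By Lemma 1, the row sums of $W_2$ are at most $\eta$.

For $0<z<1/\eta$, the matrix

$$R(z)=\sum_{j\ge0}(zW_2)^j\,zW_1$$

has bounded row sums, and its columns outside $F$ vanish. Let $R_F(z)$ be its restriction to $F\times F$. Cutting paths at their visits to $F$ at multiples of $m$ gives

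$$\sum_{k\ge0}z^kW^k=\sum_{j\ge0}R(z)^j\sum_{k\ge0}(zW_2)^k, \tag{7}$$

$$\sum_{k\ge0}z^k(W^k)_{VV}=\sum_{j\ge0}\big(R_F(z)^j\big)_{VV}\qquad(V\in F). \tag{8}$$

(i) A non-branching class has at most one closed path of each length at a vertex, so its Perron value is at most $\tilde r^{\,q}$. Hence (8) converges at $z=\mu^{-m}$ for every $V\in F$. The finite non-negative matrix $R_F(z)$ therefore has spectral radius less than 1, and (7) has bounded row sums. This proves the claim for multiples of $m$. It follows for all $n$ after increasing $K$.

(ii) A class disjoint from $F$ has $\lambda_{\mathcal K}(q)^m\le\eta$. Thus every class in question meets the finite set $F$. Take $V\in\mathcal K\cap F$, and let $\varrho(z,q)$ be the Perron root of the irreducible block of $R_F(z)$ containing $V$.

The right side of (8) converges exactly when $\varrho<1$. The left side has radius of convergence $z_0=\lambda_{\mathcal K}(q)^{-m}<1/\eta$. By continuity $\varrho(z_0,q)=1$, and (8) diverges at $z_0$. The same holds for nearby $q$, by (5).

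The entries of the block are analytic in $(z,q)$ and its Perron root is simple, so $\varrho$ is analytic. Since $R_F(z)/z$ is entrywise non-decreasing, $\partial\varrho/\partial z\ge\varrho/z>0$. The implicit function theorem gives the analyticity of $\lambda_{\mathcal K}$.

Finally, if $q=z_0=1$, the divergence of (8) says that $V$ is recurrent for the Markov chain. No edge can leave the class of a recurrent vertex. □

The paths of length $n$ from $(i,J)$ satisfy $\sum\ell_w\ge|J|$. Applying (i) with $\mathcal W=\mathcal K$, $\tilde r=r_+$ and $q=1$ therefore shows that

$$\text{every absorbing class }\mathcal K\text{ is branching and has }\lambda_{\mathcal K}(1)=1. \tag{9}$$

## 4. The dynamic process for a balanced function

We now compare the true process (3) with the limiting chain.

**Definition 4.** A vertex $(i,J)$ is *persistent* if each compact subinterval of $J$ lies in $J_u$ for infinitely many live words $u$ with $s(u)=i$. Let $\mathcal V$ be the set of persistent vertices, and put

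$$\lambda(q)=\sup\{\lambda_{\mathcal K}(q):\ \mathcal K\subset\mathcal V\text{ is a branching class}\},$$

with $\sup\emptyset=0$.

**Definition 5.** A word $v$ is *lasting* if $uv$ is live for infinitely many $u$. The *worst-case rate* is

$$r=\lim_{m\to\infty}\big(\max\{\ell_v:\ v\text{ lasting},\ |v|=m\}\big)^{1/m}.$$

Subwords of lasting words are lasting, so the limit exists by submultiplicativity. For any $g$, the rate $r$ is at most the largest geometric mean of the slopes around a circuit of the state graph. In particular $r\le r_+<1$.

**Lemma 3.** *Let $w$ be a path from $(i,J)$ to $(i',J')$, and let $U\subset J'$ be a compact interval. If $u$ is a sufficiently long live word with $s(u)=i$ and $J_u\supset\phi_w(U)$, then $J_{uw}\supset U$. Consequently no edge leaves $\mathcal V$, and every path in $\mathcal V$ spells a lasting word.*

**Proof.** The successive images of $\phi_w(U)$ along $w$ are compact, and each lies strictly on the appropriate side of the limiting threshold. For long $u$ they lie on the same sides of the thresholds (4). The last two assertions follow because $\phi_w(U)$ is a compact subinterval of $J$. □

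An orbit may hit the limiting thresholds repeatedly, and the perturbed comparison can go either way each time. This could produce exponentially many new cells. The next lemma rules that out.

**Lemma 4.** *Let $u_1,u_2,\dots$ be distinct live words with the same final state, and suppose that both endpoints of $J_{u_k}$ tend to $x$. For each $m\ge1$ and all large $k$, the word $u_k$ has at most $1+Nm^{2N}$ live continuations of any given length not exceeding $m$.*

**Proof.** Let $|v|<m$. In the coordinates of $J_{u_k}$, the comparison following $u_kv$ has threshold $\phi_v(c_{u_kv})$, which tends to $\phi_v(c_{s(v)})$. For large $k$ it can lie in $J_{u_k}$ only if

$$\phi_v(c_{s(v)})=x .$$

For such $v$, the affine map $\phi_v$ is determined by the pair $(s(v),\ell_v)$. For fixed $k$, the same pair determines $c_{u_kv}$, by (4).

The slope $\ell_v$ is a product of powers of $2N$ fixed numbers, with exponents less than $m$. There are thus at most $Nm^{2N}$ pairs, and $J_{u_k}$ is cut at no more than that many points. □

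Finally we locate the late cells. Put $D_i=\big(\theta_0e_i,\ e_i+\theta_0(1-e_i)\big)$.

**Lemma 5.** *If the closure of $J_0$ lies in $(0,1)$, then $J_u$ lies in an $o(1)$-neighbourhood of $D_{s(u)}$ as $|u|\to\infty$. In particular every persistent vertex $(i,J)$ has $J\subset D_i$.*

**Proof.** For long $u$ the current interval $[A,B]$ contains neither 0 nor 1, so $f$ has been evaluated at $A$ and $B$. The carried point $x_c$ has the least value observed so far. By (2),

$$A+\theta(x_c-A)(x_c-A)\le x^*\le x_c+\theta(B-x_c)(B-x_c). \tag{10}$$

Now renormalise and use $\theta(d)\to\theta_0$. □

## 5. Asymptotic rates and entropies

### 5.1. Moments of the interval length

**Theorem 1.** *Take any section-invariant process, any balanced $g$ and any start $(i_0,J_0)$. Let $q>0$, and let $X_n$ be any of $E_n(q)$, $S_n(q)$, $Z_n(q)$. Then*

$$\lambda(q)\le\liminf_{n\to\infty}X_n^{1/n}\le\limsup_{n\to\infty}X_n^{1/n}\le\max\{\lambda(q),r^q\}. \tag{11}$$

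*If $r^q\le\lambda(q)$, all three sequences $X_n^{1/n}$ therefore converge to $\lambda(q)$. This inequality holds for every $q\le1$, and for $q>1$ whenever $r\le2^{-(q-1)/q}$. In particular,*

$$E_\rho=h_2=-\log\lambda(2)$$

*whenever $r^2\le\lambda(2)$, and hence whenever $r\le1/\sqrt2$.*

**Proof.** *Lower bound.* Let $\mathcal K\subset\mathcal V$ be branching. Take $V=(i,J)\in\mathcal K$ and two different closed paths $\alpha,\beta$ of equal length at $V$. Their cells are disjoint, say with $\phi_\alpha(J)$ to the left of $\phi_\beta(J)$.

Put $\gamma=\alpha\beta$, and let $U$ be the closure of $\phi_\gamma(J)$. The interval $\phi_\beta(J)$ stays away from the left end of $J$, and $\phi_\alpha(J)$ stays away from the right end. Hence $U$ is a compact subinterval of $J$.

Fix $k$ with $\Lambda_k(V,q)>0$. Every closed path $w$ of length $k$ at $V$ satisfies $\phi_{\gamma w}(U)\subset\phi_\gamma(J)\subset U$. By Lemma 3, for all sufficiently long $u$ ending in state $i$,

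$$J_u\supset U\ \Longrightarrow\ J_{u\gamma w}\supset U\quad\text{for all these }w .$$

Persistence supplies one such $u$ with $J_u\supset U$. All the words $u\gamma w_1\cdots\gamma w_j$ are then live, and their renormalised cells contain $U$. For $n=|u|+j(k+|\gamma|)$ we obtain

$$X_n\ge\mathrm{const}\cdot\big(\ell_\gamma^q\Lambda_k(V,q)\big)^j .$$

The ratios $X_{n+1}/X_n$ are bounded above, so the intermediate values of $n$ affect only the constant. Thus

$$\liminf X_n^{1/n}\ge\big(\ell_\gamma^q\Lambda_k(V,q)\big)^{1/(k+|\gamma|)}.$$

Take the upper limit in $k$, and then the supremum over $\mathcal K$.

*Upper bound.* It suffices to treat $Z_n$. Fix $\mu>\max\{\lambda(q),r^q\}$. By Lemma 3, we may apply Lemma 2(i) with $\mathcal W=\mathcal V$ and $\tilde r=r$. There is therefore $K\ge1$ such that, for all $j$:

- the paths of length $j$ from any persistent vertex have total weight at most $K\mu^j$;
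- each lasting word of length $j$ has weight at most $K\mu^j$.

Fix $m$ and put $B_m=K+(1+Nm^{2N})(K+2mK^2)$. We claim that all but finitely many live words $u$ satisfy

$$\sum_{|v|=m,\ uv\text{ live}}\ell_v^q\le B_m\mu^m. \tag{12}$$

Suppose that distinct words $u_k$ violate (12). Pass to a subsequence along which $s(u_k)=i$ is constant, the set of $v$ with $|v|\le m$ and $u_kv$ live is constant, and the endpoints of each $J_{u_kv}$ converge. Call such a word $v$ *wide* if the limiting interval has positive length, and *narrow* otherwise. Prefixes of wide words are wide.

If the empty word is wide, let $J$ be the interior of the limit of $J_{u_k}$. Then $(i,J)$ is persistent. Passing to the limit in (3) shows that every wide word is a path from $(i,J)$. In all cases, therefore, the wide words of length $j$ have total weight at most $K\mu^j$.

Group the narrow words of length $m$ by their shortest narrow prefix. By Lemma 4, each group has at most $1+Nm^{2N}$ members. All these words and their suffixes are lasting. If the prefix is empty, the group contributes at most $(1+Nm^{2N})K\mu^m$. Otherwise the prefix is a wide word of some length $j<m$, followed by one of two letters. For each $j$ these groups contribute at most

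$$K\mu^j\cdot2(1+Nm^{2N})\cdot K\mu^{m-j}.$$

Adding the contributions gives (12) for $u_k$, a contradiction.

Hence $Z_{n+m}\le B_m\mu^mZ_n$ for large $n$, and $\limsup Z_n^{1/n}\le B_m^{1/m}\mu$. Since $B_m$ is polynomial in $m$, this proves (11).

*The sufficient conditions.* We have $Z_n(1)\ge\sum|C_u|=|J_0|$ and $r<1$. By (11) and (5), $\lambda(1)=1$. For $q\le1$, (5) gives $\lambda(q)\ge1>r^q$. For $q>1$, (6) gives $\lambda(q)\ge2^{1-q}$. □

The value $\lambda(q)$ depends on $g$ only through $\theta_0$ and the list of persistent classes. The second dependence can often be removed.

**Corollary 1.** *Suppose that the closure of $J_0$ lies in $(0,1)$, that an absorbing class $\mathcal K$ covers every $(i,D_i)$, and that $r^q\le\lambda_{\mathcal K}(q)$. Then the three limits in Theorem 1 exist and equal $\lambda_{\mathcal K}(q)$.*

**Proof.** The set $\mathcal V$ is non-empty because $\lambda(1)=1$. By Lemmas 5 and 1(ii), every persistent vertex has a descendant in $\mathcal K$. Thus $\mathcal K\subset\mathcal V$, and $\lambda(q)\ge\lambda_{\mathcal K}(q)$ by (9).

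Conversely, the word of any closed path in $\mathcal V$ is also a path from one of the finitely many covering vertices. Lemma 2(i), applied to $\mathcal K$ with $\tilde r=r$, gives $\lambda(q)\le\max\{\lambda_{\mathcal K}(q),r^q\}=\lambda_{\mathcal K}(q)$. □

### 5.2. Rényi entropies for symmetric functions

**Theorem 2.** *Suppose that $\theta(d)$ is constant, as it is for symmetric $g$, and that an absorbing class $\mathcal K$ covers $(i_0,J_0)$. The class may be infinite or periodic. Then for every $q>0$ with $q\ne1$, the Rényi entropy exists and*

$$h_q=\frac{\log\lambda_{\mathcal K}(q)}{1-q}.$$

**Proof.** The true process now coincides with the chain. By Lemma 1(ii) it reaches $\mathcal K$, and following closed paths shows that $\mathcal K\subset\mathcal V$. Theorem 1 gives $\liminf S_n(q)^{1/n}\ge\lambda_{\mathcal K}(q)$.

For the upper bound, each cell lies in the union of the corresponding cells of finitely many covering vertices. We may therefore assume that $V_0=(i_0,J_0)$ belongs to $\mathcal K$. If $q<1$, then $\lambda_{\mathcal K}(q)\ge1>r_+^q$, and Lemma 2(i) gives the bound.

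Let $q>1$. Choose $m$ with $2r_+^m<1$, and define $\varepsilon>0$ by $(2r_+^m)^\varepsilon=\frac12$. Then $\varepsilon\to0$ as $m\to\infty$, so we may assume that $q'=q/(1+\varepsilon)>1$.

Extend a live word $u$ of length $n$ by blocks of $m$ letters, as follows. If some continuation ends in $F_m$, take it and stop. Otherwise there are at most two continuations; take one with the longest cell and repeat.

After $j$ blocks of the second kind, the cell has length at least $2^{-j}|C_u|$ and at most $r_+^{jm}$. Hence $|C_u|\le(2r_+^m)^j$. The procedure therefore stops, and $2^{-j}\ge|C_u|^\varepsilon$. Just before the last block the slope is at least the cell length, and so at least $|C_u|^{1+\varepsilon}$.

From the finite set $F_m\cap\mathcal K$ we can return to $V_0$ in a bounded number of steps. This gives a closed path $\hat u$ extending $u$, with $\ell_{\hat u}\ge\kappa|C_u|^{1+\varepsilon}$, where $\kappa>0$ does not depend on $u$ or $n$. Different words $u$ of length $n$ give different paths $\hat u$. Since $\lambda_{\mathcal K}(q')<1$ by (5),

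$$\sum_{|u|=n}|C_u|^q\le\kappa^{-q'}\sum_{k\ge n}\Lambda_k(V_0,q')\le\frac{\kappa^{-q'}\lambda_{\mathcal K}(q')^n}{1-\lambda_{\mathcal K}(q')}.$$

Thus $\limsup S_n(q)^{1/n}\le\lambda_{\mathcal K}(q')$. Let $m\to\infty$ and use (5). □

**Remark 1.** Assume the hypotheses of [8, Theorem 2], with $J_0$ made up of intervals from the absorbing class of the finite partition. Then $(i_0,J_0)$ has finitely many descendants, and they include an absorbing class $\mathcal K$. The intervals of $\mathcal K$ form an invariant union of partition intervals, so by irreducibility $\mathcal K$ covers $(i_0,J_0)$. Every lasting word is then a path in the finite class $\mathcal K$. Hence $r$ is at most the largest geometric mean slope of a circuit of $\mathcal K$, and $r^q\le\lambda_{\mathcal K}(q)\le\lambda(q)$. The inequality in Theorem 1 is thus automatic in the setting of (1).

### 5.3. The ergodic rate

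**Theorem 3.** *Let $g$ be balanced, and suppose that $\mathcal V$ contains only one absorbing class $\mathcal K$. This is the case if the limiting chain has only one. Then $\rho=-\lambda_{\mathcal K}'(1)$ exists, and for each $\varepsilon>0$ the probability that $|n^{-1}\log L_n+\rho|>\varepsilon$ decays exponentially. Moreover,*

$$-\frac1n\log L_n\to\rho\ \text{ a.s.},\qquad-\frac1nE\log L_n\to\rho,\qquad-\frac1n\sum_{|u|=n}p_u\log p_u\to\rho .$$

**Proof.** Apply Lemma 2(ii) to $\mathcal V$, with $q=1$ and $r<\mu<1$. Since $\lambda(1)=1$, it shows that $\mathcal V$ always contains an absorbing class. It also shows that the Perron values at 1 of the classes other than $\mathcal K$ are bounded away from 1. By (5), $\lambda(q)=\lambda_{\mathcal K}(q)>r^q$ near $q=1$, and this function is analytic there.

Theorem 1 now gives, for small $t$ of either sign,

$$\lim_{n\to\infty}\frac1n\log EL_n^t=\log\lambda_{\mathcal K}(1+t)=-\rho t+O(t^2).$$

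Markov's inequality gives the exponential bound. The first two limits follow from the Borel–Cantelli lemma and bounded convergence. The third follows from $p_u=\ell_u|J_u|/|J_0|$ and Jensen's inequality:

$$0\le-\sum p_u\log|J_u|\le\log\big(Z_n(1)/|J_0|\big)=o(n).\qquad\square$$

## 6. Examples

In this section $g$ is any balanced function with $\theta_0=\frac12$, and the closure of $J_0$ lies in $(0,1)$.

**Example 1** (continued). The circuits of the state graph have mean slopes $\frac12$ and $1/\sqrt2$, so $r\le1/\sqrt2$. The absorbing class found above covers $D_1=(\frac14,\frac34)$ and $D_2=(\frac13,\frac56)$. By (6), (9) and Corollary 1, the value $E_\rho\approx0.3933$ computed in [8] holds for all these functions.

**Example 2** ([8, Example 5]). Let $(\sqrt5-1)/2<\sigma<1$.

| state | $e$ | $e'$ | L | R |
|---|---|---|---|---|
| 1 | $1-\sigma$ | $1-\sigma^2$ | 1 | 3 |
| 2 | $\sigma/(1+\sigma)$ | $1/(1+\sigma)$ | 1 | 4 |
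| 3 | $1/(1+\sigma)$ | $\sigma/(1+\sigma)$ | 1 | 4 |
| 4 | $\sigma$ | $\sigma^2$ | 2 | 4 |

As observed in [8], the partition is infinite for transcendental $\sigma$, so (1) does not apply. We show that *for every $\sigma$, the rate $E_\rho$ exists, equals $h_2$, and is the same for all $g$ and $J_0$ as above.*

Use the coordinate $y=1-x$ in state 1 and $y=x$ in state 4. Both $D_1$ and $D_4$ become $D=(\frac\sigma2,\frac{1+\sigma}2)$. The chain returns to these two states by three moves.

| move | range of $y$ | new $y$ | steps | slope $\ell$ |
|---|---|---|---|---|
| A | $(\frac\sigma2,\frac{\sigma+\sigma^2}2)$ | $y/\sigma$ | 1 | $\sigma$ |
| B | $(\frac{\sigma+\sigma^2}2,\frac{1+\sigma^2}2)$ | $(y-\sigma^2)/(1-\sigma)$ | 2 | $1-\sigma$ |
| C | $(\frac{1+\sigma^2}2,\frac{1+\sigma}2)$ | $(1-y)/(1-\sigma)$ | 2 | $1-\sigma$ |

Only C exchanges states 1 and 4. Move B has image $D$. Moves A and C have image $(\frac12,\frac{1+\sigma}2)$, which contains the range of B because $\sigma+\sigma^2>1$.

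The cells of the words $\mathrm A^j\mathrm B$ and $\mathrm A^j\mathrm C$ partition $D$. Except possibly for the leftmost, each is mapped by $\mathrm A^j$ onto the whole range of B or C. An interval meeting at most two of these cells has a descendant that is longer by a factor of at least $1/(2(1-\sigma))>1$. Some descendant therefore meets three cells and contains the middle one.

It follows that every subinterval of $D$ leads to both $(1,D_1)$ and $(4,D_4)$. These lead in one step to $(3,D_3)$ and $(2,D_2)$. Hence all four vertices $(i,D_i)$ lie in one absorbing class $\mathcal K$.

It remains to prove that $r^2\le\lambda_{\mathcal K}(2)$. Let $k\ge2$ be the largest integer with $\sigma^{k-1}(1+\sigma)\ge1$. If $\mathrm A^j$ is lasting, Lemma 5 gives $\sigma^{1-j}\cdot\frac\sigma2\le\frac{\sigma+\sigma^2}2$, so $j\le k$. Since $\sigma^2>1-\sigma$, the mean slope $(\sigma^j(1-\sigma))^{1/(j+2)}$ increases with $j$. Thus

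$$r\le r_0:=\big(\sigma^k(1-\sigma)\big)^{1/(k+2)}.$$

For $2\le k\le6$ we have $\sigma^k(1-\sigma)\le k^k/(k+1)^{k+1}\le2^{-(k+2)/2}$. Hence $r_0^2\le\frac12\le\lambda_{\mathcal K}(2)$.

For $k\ge7$, use the words $\mathrm A^j\mathrm B$ with $0\le j<k$. They are closed paths at $(1,D_1)$, because $\sigma^j(1+\sigma)\ge1$, and their concatenations are distinct. With $t=(r_0/\sigma)^2$, it therefore suffices to show that

$$\sum_{j=0}^{k-1}\big(\sigma^j(1-\sigma)\big)^2r_0^{-2(j+2)}=t+t^2+\dots+t^k\ge1 .$$

From $1-k(1-\sigma)\le\sigma^k<1/(1+\sigma)$ we get $1-\sigma>0.38/k$. Consequently

$$t=\Big(\frac{1-\sigma}{\sigma^2}\Big)^{2/(k+2)}>\Big(\frac{0.38}k\Big)^{2/(k+2)}\ge\Big(\frac{0.38}7\Big)^{2/9}>0.52 .$$

Since $0.52+\dots+0.52^7>1$, Corollary 1 applies.

## 7. Sharpness and locally symmetric functions

**Theorem 4.** *There are a cycle with rational section points and a start $(i_0,J_0)$ such that $(EL_n)^{1/n}\to\lambda_0$ for symmetric $g$, where $\lambda_0\approx0.631$ is the positive root of $9t^3=2t+1$, and the following hold.*

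(i) *For some $g$ with $g(x)\sim4x^2$, both bounds in (11) are attained:*

$$\liminf(EL_n)^{1/n}=\lambda(2)=\lambda_0,\qquad\limsup(EL_n)^{1/n}=r^2=3^{-2/9}\approx0.783 .$$

(ii) *For some $g$ with $g(x)=4x^2+O(|x|^3)$, the limit $E_\rho$ does not exist.*

**Proof.** *The cycle.* In the following tableau, $2^+$ and $2^-$ both mean the state "slow".

| state | $e$ | $e'$ | L | R |
|---|---|---|---|---|
| fast | $1/2$ | $2/3$ | $3^+$ | $4^-$ |
| slow | $1/2$ | $41/81$ | $81^+$ | $82^-$ |
| $n^+$, $3\le n\le81$ | $1/n$ | $2/n$ | $(n-1)^+$ | fast |
| $n^-$, $3\le n\le82$ | $1-1/n$ | $1-2/n$ | fast | $(n-1)^-$ |

Start in the fast state with $J_0=(\frac14,\frac34)$.

The search proceeds in rounds, each beginning in the fast or the slow state. Scale the current interval to $[-Q,Q]$, with $Q=3$ in a fast round and $Q=81$ in a slow round, and let $x$ be the position of $x^*$. The algorithm evaluates $1,2,\dots$ while the values improve. If 1 loses to 0, it evaluates $-1,-2,\dots$ in the same way.

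The round ends with an *outcome* $j$, where $|j|\le Q-1$, and the interval $[j-1,j+1]$. The next round is slow if $|j|=Q-1$, and fast otherwise. A fast round takes two steps for $j\ge0$ and three for $j<0$. A slow round with $|j|<80$ takes $j+1$ steps for $j>0$ and $|j|+2$ steps for $j\le0$.

Consider the limiting chain with $\theta_0=\frac12$. From the initial vertex only fast rounds with $|j|\le1$ occur, and each returns to that vertex. These three closed paths have slope $\frac13$ and lengths $2,2,3$. They form a finite aperiodic absorbing class with Perron value $\lambda_0$ at $q=2$. This gives the statement for symmetric $g$.

*The functions.* Every comparison is between points at a distance $d_k=3^{-k}/2$, for some $k\ge1$. Call $k$ *active* if $5(2l)!<k\le5(2l+1)!$ for some $l\ge1$. Put $\eta_k=1/k$ in case (i) and $\eta_k=3^{-k}$ in case (ii), and set

$$\theta(d_k)=\begin{cases}\frac12-\eta_k&k\text{ active},\ k\equiv1\pmod5,\\ \frac12+\eta_k&k\text{ active},\ k\equiv0\pmod5,\\ \frac12&\text{otherwise.}\end{cases}$$

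Interpolate $\theta(d)d$ linearly, and let $\theta(d)=\frac12$ for $d\ge d_1$. Since $|\theta(d_k)-\frac12|\le\frac1{10}$, both $\theta(d)d$ and $(1-\theta(d))d$ are strictly increasing. The rule

$$g(-\theta(d)d)=g((1-\theta(d))d)=d^2$$

therefore defines a balanced function with the stated behaviour at 0.

*The upper limit.* Fix $l$. Follow $5(2l)!$ fast rounds with outcome 0. The last round has an inactive index, so the resulting cell is exactly the middle half of the current interval. In particular the initial vertex is persistent. Let $x_0$ be the right endpoint of this cell.

In the next fast round $x_0$ has position $\frac32$. The threshold between 1 and 2 has been moved to the left, so the outcome is 2. In the ensuing slow round $x_0$ has position $-\frac{81}2$. The threshold there has been moved to the right, so the outcome is $-41$. The point is then again at position $\frac32$ in a fast round.

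This pair of rounds takes 45 steps and has slope $3^{-5}$. It repeats up to the index $k=5(2l+1)!$. Every $x^*\in(x_0-\eta_kd_k,x_0)$ produces the same decisions, since $\eta_kd_k$ decreases with $k$. At the final time $n$, these points have $L_n=3^{-k}$, and $n/k\to9$ as $l\to\infty$. Hence $EL_n\ge\eta_k3^{-2k}$. The upper limit of $(EL_n)^{1/n}$ is thus at least $3^{-2/9}$ in case (i), and at least $3^{-1/3}>\lambda_0$ in case (ii).

*The values of $r$ and $\lambda(2)$.* By Lemma 5, late rounds begin with $|x|\le Q/2+o(1)$. A late slow round therefore has $|j|\le41$ and is followed by a fast round. If it follows the fast outcome 2, it takes at most 43 steps. If it follows the fast outcome $-2$, its own outcome is positive and it takes at most 42 steps. In either case the pair takes at most 45 steps. Every other late round has slope $\frac13$ and takes at most three steps. Together with the path just constructed, this gives $r=3^{-1/9}$.

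Lemma 5 also shows that the outcomes $\pm(Q-1)$ do not occur in rounds starting from persistent vertices. Closed paths in $\mathcal V$ therefore consist of fast rounds with $|j|\le1$, and $\lambda(2)=\lambda_0$. Theorem 1 now identifies the upper limit in (i).

*The lower limit.* Put $k_1=5(2l+1)!$ and $k_2=5(2l+2)!$, so that all indices in $(k_1,k_2]$ are inactive. Let $n=\lfloor k_2/4\rfloor$ and $n_1=81(k_1+2)$. Then $n_1=o(n)$ as $l\to\infty$.

Each round takes between 2 and 81 steps and divides the length by 3 or $3^4$. Hence every round after the first $k_1$, up to time $n$, uses $\theta=\frac12$. By (10), the first such round begins with $|x|\le0.6\,Q$, so its outcome is the integer nearest to $x$. The next round begins with $|x|\le Q/2$. All subsequent rounds up to time $n$ are fast, with $|j|\le1$.

From time $n_1$ to time $n$, every live word thus follows the finite class above, and

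$$Z_n(2)\le\mathrm{const}\cdot2^{n_1}\lambda_0^{\,n-n_1}.$$

With Theorem 1, this gives $\liminf(EL_n)^{1/n}=\lambda_0$ in both cases. □

## 8. Conclusions

For balanced functions, the eigenvalue formula for the expected length holds without symmetry, finiteness, mixing or any condition on the start, provided that $r^2\le\lambda(2)$. When this inequality fails, small asymmetries can sustain a slow path and destroy the limit. The bounds (11) still hold in that case, and both can be attained.

For symmetric functions started in an absorbing class, the Rényi entropies always obey the formula. If that class is infinite and $r^2>\lambda(2)$, the results above bound the rate of the expected length but do not determine it.
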